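\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\MB}{\mathcal{MB}}
\newcommand{\MC}{\mathcal{MC}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Continuum-Armed Bandits under Mixed Smoothness:\\ Dimension-Free Cumulative Regret and a Gap between\\ Besov and H\"older Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
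\maketitle

\begin{abstract}
Under isotropic smoothness, a Besov class and the smallest H\"older class containing it have the same bandit regret rate, and this rate deteriorates with the dimension. We study cumulative regret under dominating mixed smoothness, the classical assumption that frees approximation from the curse of dimensionality. For every mixed Besov ball on $[0,1]^d$ with smoothness $\sigma$, integrability $p$ and $s=\sigma-1/p>0$, we prove that the minimax cumulative regret is $T^{(s+1)/(2s+1)+o(1)}$ with noise and $T^{\max\{1-s,0\}+o(1)}$ without. The result extends to general classes defined by the sizes of tensor wavelet coefficients. We also prove that the factor $T^{o(1)}$ cannot be replaced by a power of $\log T$: for mixed H\"older classes in dimension $d\ge3$, the noisy regret carries an extra factor of at least $\exp(c\sqrt{\log T})$. For $p\le2$ the extra factor is only polylogarithmic. Hence Besov smoothness never improves the exponent of its H\"older envelope, but it can reduce the regret by more than every power of $\log T$.
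\end{abstract}

\section{Introduction}

In a continuum-armed bandit problem, a learner maximizes an unknown function from point evaluations and pays for every poor evaluation along the way. The price depends on the function space in which the objective lies. \citet{singh} asked which properties of that space set the price. For isotropic Besov spaces his answer was that the regret matches that of the smallest H\"older space containing them. Integrated smoothness, which is valuable in regression, is then of no use to the learner.

Isotropic rates approach linear regret as the dimension grows. The standard remedy in approximation theory is \emph{dominating mixed smoothness}, for example a bound on $\partial_1\cdots\partial_df$ and its lower-order analogues \citep{dtu}. Under this assumption, sparse grids estimate $f$ uniformly at the univariate rate up to logarithms. The same is therefore true of simple regret.

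Cumulative regret is harder, because the learner can afford many samples only where $f$ is nearly maximal. Isotropic algorithms cope by cutting the domain into cells and fitting a polynomial in each. Mixed smoothness does not localize in this way. A sparse-grid estimate of $f(x)$ uses distant points, and those points may be expensive.

This paper determines the minimax exponent in this setting and shows that the obstacle has a real cost. For the mixed Besov ball with $s=\sigma-1/p$, write the noisy minimax cumulative regret as
\[
T^{\frac{s+1}{2s+1}}\cdot\Lambda(T).
\]
We prove that $\Lambda(T)=T^{o(1)}$ for all parameters and all dimensions. We also prove that $\Lambda(T)\ge e^{c\sqrt{\log T}}$ in the H\"older case $p=\infty$ whenever $d\ge3$. In contrast, $\Lambda(T)$ is at most polylogarithmic when $p\le2$, and when $d=2$ and $s\le1$. So the equivalence of Besov and H\"older classes survives for exponents, but fails at the usual precision of ``up to logarithmic factors''.

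\paragraph{Organization} Section~\ref{sec:setup} defines the function classes and the regret, and Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:noiseless} and~\ref{sec:noisy} treat exact and noisy evaluations. Section~\ref{sec:sparse} proves a lemma used in both, and Section~\ref{sec:conclusion} lists what remains open.

\section{Notation, Problem Setup, and Technical Background}\label{sec:setup}

\paragraph{Notation} We write $\X=[0,1]^d$ and $[k]=\{1,\dots,k\}$, and $|j|=j_1+\dots+j_d$ for a multi-index $j$. Constants $C,c>0$ and implied constants may depend on the function class, the noise level and any parameters declared fixed. The symbol $\tO$ hides a fixed power of $\log T$, or of $\log(2/\Delta)$ in bounds involving an accuracy $\Delta$. A vector is \emph{$k$-sparse} if it has at most $k$ nonzero entries.

\subsection{Wavelet Classes and Mixed Besov Spaces}

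Let $\varphi,\psi$ be a compactly supported Daubechies scaling function and wavelet, with at least $r\ge1$ continuous derivatives and vanishing moments \citep{daubechies}. Put $\psi_{0,\lambda}=\varphi(\cdot-\lambda)$ and $\psi_{j,\lambda}=\psi(2^{j-1}\cdot-\lambda)$ for $j\ge1$. For a \emph{level} $j\in\{0,1,\dots\}^d$ and $\lambda\in\mathbb Z^d$, put $\psi_{j,\lambda}(x)=\prod_i\psi_{j_i,\lambda_i}(x_i)$. We index only the wavelets that do not vanish identically on $\X$, and use two standard facts.
\begin{enumerate}[label=(W\arabic*)]
\item Level $j$ has $\Theta(2^{|j|})$ wavelets. Their sup norms on $\X$ are $\Theta(1)$, and each support meets $O(1)$ others of that level.
\item If $j'\ge j$ coordinatewise, then $\psi_{j,\lambda}$ is a combination, with bounded coefficients, of the $O(2^{|j'|-|j|})$ scaling functions $\prod_i\varphi(2^{j'_i}x_i-\mu_i)$ whose supports meet its own.
\end{enumerate}

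\begin{definition}[Wavelet Class]
Let $\mathcal K$ be a nonempty set of coefficient sequences such that $\alpha\in\mathcal K$ and $|\alpha'|\le|\alpha|$ entrywise imply $\alpha'\in\mathcal K$. Suppose the \emph{heights} $h_{j,\lambda}=\sup_{\alpha\in\mathcal K}|\alpha_{j,\lambda}|$ are $O(2^{-a|j|})$ for some $a>0$. Then $\F=\{\sum\alpha_{j,\lambda}\psi_{j,\lambda}:\alpha\in\mathcal K\}$ is a \emph{wavelet class} on $\X$. It has \emph{exponent} $\nu>0$ if
\[
\#\{(j,\lambda):h_{j,\lambda}>\Delta\}=\Delta^{-\nu+o(1)}\qquad\text{as }\Delta\to0.
\]
\end{definition}

By (W1), a wavelet class is uniformly bounded and equicontinuous.

\begin{definition}[Mixed Besov and H\"older Balls]
Fix $L>0$, $p,q\in[1,\infty]$ and $\sigma>1/p$, and take $r>\sigma$. Throughout, $s=\sigma-1/p$. The \emph{mixed Besov ball} $\MB^\sigma_{p,q}$ is the wavelet class defined by
\[
\Big\|\Big(2^{s|j|}\,\|\alpha_{j,\cdot}\|_p\Big)_j\Big\|_q\le L .
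\]
The \emph{mixed H\"older ball} is $\MC^s=\MB^s_{\infty,\infty}$.
\end{definition}

This is the wavelet description of the usual Besov spaces of dominating mixed smoothness \citep{vybiral}. The heights are $L2^{-s|j|}$, so the exponent is $\nu=1/s$. Moreover $\MB^\sigma_{p,q}\subseteq\MC^s$, and the index $s$ cannot be increased.

\subsection{Problem Setup}

The learner knows $\F$ and the horizon $T$. In round $t$ it chooses $X_t\in\X$, using its past observations and its own randomness, and observes $f(X_t)+\xi_t$ for an unknown $f\in\F$. With $\gap_f(x)=\sup_\X f-f(x)$, its cumulative regret is $\E\sum_{t\le T}\gap_f(X_t)$.

In the \emph{noiseless case} $\xi_t=0$, and $M_T(\F)$ denotes the minimax cumulative regret. In the \emph{noisy case} the $\xi_t$ are IID, centered and sub-Gaussian with a fixed variance proxy $\eta^2>0$. The minimax cumulative regret over $\F$ and all such noise laws is $M_T(\F,\eta)$.

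\section{Related Work}\label{sec:related}

For the isotropic H\"older class of order $s$, the noisy regret is $T^{(s+d)/(2s+d)}$ up to logarithms \citep{kleinberg,bubeck,liu}. \citet{singh} showed that single wavelets give a lower bound with the same exponent in every isotropic Besov space with that H\"older envelope. \citet{lee} relate such rates to kernel regularity. \citet{paquier} study the variant in which recommended points may differ from queried ones. \citet{cai} obtain the univariate exponent for sums of univariate functions, which have no interactions between coordinates.

We know of no previous study of cumulative regret over the mixed Besov scale. Kernel methods give the right rate when $p\le2$, as we recall in Section~\ref{sec:noisy}. For $p>2$, existing methods give the exponents
\[
\frac{s+d}{2s+d},\qquad\frac{2s+1}{3s+1},\qquad\frac12+\frac1{4\sigma}\quad(\sigma>1/2).
\]
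These come from isotropic algorithms, exploring and then committing, and kernel methods, respectively. All three exceed $(s+1)/(2s+1)$ when $d\ge2$. For $\MC^1$ the best of them is $3/4$, while the correct value turns out to be $2/3$.

One can also approximate $f$ within $\zeta$ by $n$ features and use a misspecified linear bandit algorithm. This costs $\sqrt n\,\zeta$ per round, and the factor $\sqrt n$ is unavoidable for general features \citep{du,lsw}. \citet{maran24} avoid it for features supported on disjoint cells, and \citet{maran26} study it for kernels. Tensor wavelets overlap, so the disjoint-cell argument does not apply to them.

Our proofs use several known ideas. The algorithm is phased elimination, and our query sets bound a version of the amplification factor of \citet{lsw}. For vectors of the form $e_u-e_v$, such sets are graph spanners \citep{althofer}. Section~\ref{sec:sparse} uses barycentric spanners \citep{awerbuch} and the link between small-set expansion and the number of large eigenvalues \citep{abs}. Its decomposition resembles approximate Efron--Stein decompositions \citep{gur}. The halving argument in Lemma~\ref{lem:query} follows \citet{kane}. Vectors that decay geometrically along a tree were used by \citet{guruswami} to study kernels of sparse matrices.

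Our \textbf{main contributions} are as follows.
\begin{enumerate}
\item We determine the cumulative regret exponent of every wavelet class with an exponent, including all mixed Besov balls, with and without noise.
\item We prove that mixed H\"older classes pay a further factor $e^{c\sqrt{\log T}}$ when $d\ge3$. For $s\le1$, we prove that three is the first dimension in which this happens.
\end{enumerate}

\section{Noiseless Case}\label{sec:noiseless}

\begin{theorem}[Minimax Rates, Noiseless Case]\label{thm:noiseless}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item A wavelet class with exponent $\nu$ has $M_T(\F)=T^{\max\{1-1/\nu,\,0\}+o(1)}$. In particular, $M_T(\MB^\sigma_{p,q})=T^{\max\{1-s,\,0\}+o(1)}$.
\item If $d\ge3$, then $M_T(\MB^s_{\infty,q})\ge T^{1-s}e^{c\sqrt{\log T}}$ for all large $T$.
\item If $d=2$ and $s\le1$, then $M_T(\MC^s)=\tO(T^{1-s})$.
\end{enumerate}
\end{theorem}

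\begin{remark}
Part (b) is informative for $s\le1$. At $s=1$, the regret over $\MC^1$ is polylogarithmic on the square, and lies between $e^{c\sqrt{\log T}}$ and $T^{o(1)}$ on the cube.
\end{remark}

We first construct hard families of objectives, and then the sets that the algorithm queries. Both are reused in the noisy case.

\subsection{Hard Families}

\begin{definition}[Hard Family]
Functions $f_0,\dots,f_m\in\F$ form a \emph{$(\Delta,m)$-hard family} if $\sup f_0=0$, each $z\in[m]$ has $\sup f_z\ge\Delta$ and $\|f_z-f_0\|_\infty\le2\Delta$, and
\begin{equation}\label{eq:hard}
\#\{z:f_z(x)\ne f_0(x)\}\le1+\gap_{f_0}(x)/\Delta\qquad\text{for all }x\in\X.
\end{equation}
\end{definition}

Condition~\eqref{eq:hard} lets one query test many alternatives, provided it costs proportionally more. The first family below is that of \citet{singh}.

\begin{lemma}[Single Wavelets]\label{lem:bumps}
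A wavelet class with exponent $\nu$ contains a $(\Delta,\Delta^{-\nu+o(1)})$-hard family for all small $\Delta$.
\end{lemma}

\begin{proof}
Wavelets of height above $C\Delta$ have $|j|=O(\log(1/\Delta))$, so one level contains $\Delta^{-\nu+o(1)}$ of them. By (W1), a constant fraction of these have disjoint supports. Multiply each by a scalar so that its maximum and its sup norm on $\X$ equal $\Delta$. The results lie in $\F$ if $C$ is large. Take $f_0=0$.
\end{proof}

In the H\"older case one can fit in many more alternatives than there are wavelets of that height. They will have disjoint supports only within a small set, and $f_0$ will penalize queries outside it.

\begin{lemma}[More Alternatives than Wavelets]\label{lem:girth}
If $d\ge3$ and $\Delta$ is small, then $\MB^s_{\infty,1}$ contains a $(\Delta,m)$-hard family with $m\ge\Delta^{-1/s}e^{c\sqrt{\log(1/\Delta)}}$.
\end{lemma}

\begin{proof}
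Put $N=\lfloor\Delta^{-1/(5s+4)}\rfloor$, $D=\lfloor e^{c_0\sqrt{\log N}}\rfloor$ and $\ell=\lceil s\log_2D\rceil$. Choose the constant $c_0$ so that $(2D)^{2\ell+2}\le N/6$ for all small $\Delta$.

\emph{Step 1: a hypergraph without short cycles.} Take three disjoint copies of $[N]^2$ as vertices. View $(a,a',b,b')\in[N]^4$ as a potential edge with vertices $(a,a')$, $(b,b')$ and $(a,b)$, one in each copy. Starting from no edges, repeatedly add a potential edge whose vertices have degree less than $D$ and are at pairwise distance more than $2\ell+1$. Let $E$ be the edge set when this is no longer possible.

Each vertex lies in $N^2$ potential edges, so vertices of degree $D$ block at most $3|E|N^2/D$ of them. A ball of radius $2\ell+1$ has at most $N/6$ vertices, and two vertices share at most $N$ potential edges. So close pairs block at most $3N^2\cdot(N/6)\cdot N=N^4/2$. All $N^4$ potential edges are blocked, and hence
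\[
DN^2/6\le|E|\le DN^2.
\]
Considering the last edge added to a cycle shows that there is no cycle of length at most $2\ell+2$.

For $e\in E$, let $\theta_e(v)=\frac13(-\frac12)^i$ if $v$ is at distance $i\le\ell$ from the vertices of $e$, and let $\theta_e(v)=0$ otherwise. Suppose the nearest vertex of an edge $e'\ne e$ is at distance $i\le\ell$. Its other two vertices are then at distance $i+1$, since otherwise there would be a cycle of length at most $2i+2$. So $\theta_e$ sums to zero on $e'$ unless $i=\ell$. Therefore
\[
\rho_e(e'):=\sum_{v\in e'}\theta_e(v)-1_{\{e'=e\}}\qquad\text{satisfies}\qquad|\rho_e(e')|\le2^{-\ell}\le D^{-s}\quad\text{for all }e'\in E.
\]

\emph{Step 2: placing it in the square.} Fix a smooth $\chi:\R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. For an interval $I$, let $\chi_I$ be $\chi$ rescaled to $I$, and let $I^\circ$ be the middle half of $I$.

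Split $[0,1]$ into $N$ equal intervals $I_a$. Split each $I_a^\circ$ into $N$ equal intervals $I_{a,a'}$, and each $I_{a,a'}^\circ$ into $D$ equal intervals. Give each edge $e=(a,a',b,b')\in E$ its own interval $I_e$ among these last $D$, and put $\Omega_e=I_e^\circ\times I_{b,b'}^\circ$. To the three kinds of vertices $v$ attach the functions
\[
u_v=\chi_{I_{a,a'}}(x_1),\qquad u_v=\chi_{I_{b,b'}}(x_2),\qquad u_v=\chi_{I_a}(x_1)\chi_{I_b}(x_2),
\]
respectively. Then $u_v=1_{\{v\in e'\}}$ on $\Omega_{e'}$. Consequently
\[
H_e=\sum_v\theta_e(v)u_v-\sum_{e'\in E}\rho_e(e')\chi_{I_{e'}}(x_1)
\]
equals $1$ on $\Omega_e$, vanishes on every other $\Omega_{e'}$, and satisfies $|H_e|\le2$.

\emph{Step 3: the family.} Let $Y=\lfloor(c_1/\Delta)^{1/s}N^{-2}\rfloor$ for a small constant $c_1$. By the choice of $N$, we have $Y\ge N^{3+3/s}$ for small $\Delta$. Split $[0,1]$ into $Y$ equal intervals $J_y$, and set
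\[
f_0=|E|\Delta\Big(\sum_{e=(a,a',b,b')\in E}\chi_{I_e^\circ}(x_1)\chi_{I_{b,b'}^\circ}(x_2)-1\Big),\qquad f_{e,y}=f_0+\Delta H_e(x_1,x_2)\chi_{J_y}(x_3).
\]
Then $f_0\le0$, and at the center of $\Omega_e\times J_y$ we have $f_0=0$ and $f_{e,y}=\Delta$. If $(x_1,x_2)$ lies in some $\Omega_e$, at most one alternative differs from $f_0$ at $x$. Otherwise at most $|E|$ do, and $\gap_{f_0}(x)=|E|\Delta$. This proves~\eqref{eq:hard}. The number of alternatives is $|E|Y\ge cD\Delta^{-1/s}$, as required.

\emph{Step 4: the norms.} Suppose a smooth function $u$ on $\R^d$ has $\|\partial^\beta u\|_\infty\le C\prod_iN_i^{\beta_i}$ for all $\beta\in\{0,\dots,r\}^d$, where $N_i\ge1$. Integrating by parts $r$ times in each variable with $2^{j_i}>N_i$ bounds its level-$j$ coefficients by $C\prod_i\min\{1,(N_i2^{-j_i})^r\}$. Since $0<s<r$, its $\MB^s_{\infty,1}$ norm is at most $C\prod_iN_i^s$.

Apply this to each sum of disjointly supported bumps above. All three kinds of vertices have $N_1N_2=N^2$. So the norm of $f_{e,y}-f_0$ is at most
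\[
C\Delta Y^s\big(N^{2s}+D^{-s}(DN^2)^s\big)\le C\Delta(YN^2)^s.
\]
The norm of $f_0$ is at most $C|E|\Delta(DN^4)^s\le C\Delta N^{3+5s}\le C\Delta(YN^2)^s$. Both bounds are at most $Cc_1$, which is at most $L/2$ for small $c_1$.
\end{proof}

\subsection{Query Sets}

\begin{definition}[Query Sets]
A class $\F$ has \emph{$(\Delta,n,R)$-query sets} if for every nonempty $A\subseteq\X$ there is a set $\D\subseteq\X$ of at most $n$ points such that, for all $f,f'\in\F$,
\begin{equation}\label{eq:query}
\sup_A|f-f'|\le R\max_\D|f-f'|+\Delta,\qquad\max_\D\gap_f\le3\sup_A\gap_f+\Delta.
\end{equation}
\end{definition}

Thus the values on $\D$ determine those on $A$, and $\D$ is not much more expensive to query than $A$. We obtain such sets from the following lemma, proved in Section~\ref{sec:sparse}.

\begin{lemma}[Sparse Approximate Identities]\label{lem:sparse}
Fix $k\ge1$, $b>0$ and $\epsilon\in(0,1)$. For all large $n$, there is no family of $m=\lceil n^{1+\epsilon}\rceil$ pairs $(\phi_x,\theta_x)$, with $\phi_x\in[-1,1]^n$ $k$-sparse and $\theta_x\in\R^n$, such that
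\[
\ip{\theta_x}{\phi_x}=1,\qquad|\ip{\theta_x}{\phi_y}|\le n^{-\epsilon}\ \ (y\ne x),\qquad\|\theta_x\|_\infty\le n^b.
\]
\end{lemma}

\begin{lemma}[Query Sets for Wavelet Classes]\label{lem:query}
Fix $\delta>0$. A wavelet class with exponent $\nu$ has $(\Delta,C\Delta^{-\nu-\delta},C\Delta^{-\delta})$-query sets for all $\Delta\in(0,1]$.
\end{lemma}

\begin{proof}
It suffices to treat small $\Delta$. Fix a small $\epsilon>0$.

\emph{Step 1: features of bounded sparsity.} Let $\zeta$ be small. Choose $J=\Theta(\log(1/\zeta))$ so that the levels $|j|>J$ contribute at most $\zeta/2$ to any $f\in\F$ at any point. In the other levels, drop the wavelets of height at most $c\zeta/J^d$. By (W1) this costs at most another $\zeta/2$, and at most $\zeta^{-\nu+o(1)}$ wavelets remain.

Fix an integer $M$. Round each coordinate of each remaining level up to a multiple of $\lceil J/M\rceil$, and expand each remaining wavelet by (W2) at its rounded level. This uses $\zeta^{-\nu-O(1/M)+o(1)}$ scaling functions. They belong to at most $(M+1)^d$ levels, so $O(M^d)$ of them are nonzero at any point. Each meets $O(1)$ wavelets from any coarser level and $\sum_j2^{-a|j|}<\infty$, so their coefficients are bounded.

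Take $M$ large, normalize, and pad with zeros. We obtain $k$-sparse vectors $\phi_x\in[-1,1]^n$, with $n=\lceil\zeta^{-\nu-\epsilon}\rceil$ and $k$ independent of $\zeta$. Every $f\in\F$ is uniformly within $\zeta$ of $x\mapsto\ip\theta{\phi_x}$ for some $\|\theta\|_\infty\le C$.

\emph{Step 2: halving.} Put $b=1/\nu$, so that $n^{-b}\le\zeta$, and $m=\lceil n^{1+\epsilon}\rceil$. Say that a finite set $\D$ \emph{controls} $x$ if
\[
|\ip\theta{\phi_x}|\le n^\epsilon\max_{y\in\D}|\ip\theta{\phi_y}|+n^{-b}\|\theta\|_\infty\qquad\text{for all }\theta.
\]
In any finite set, fewer than $m$ points fail to be controlled by the others. Otherwise their violating vectors $\theta$, normalized, would contradict Lemma~\ref{lem:sparse}.

Choose $A'\subseteq A$ whose features form an $n^{-b}$-net, in $\ell^1$, of the features of $A$. By sparsity we may take $|A'|=n^{O(1)}$. If $|A'|\ge2m$, draw $2m$ of its points in random order without replacement. By symmetry, the first $2m-1$ control the last with probability at least $1/2$. So some $2m-1$ points control at least half of $A'$. Add them to $\D$ and repeat on the uncontrolled points. When fewer than $2m$ remain, add them all. This gives $\D\subseteq A$ of size $O(m\log n)$ controlling all of $A'$.

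It follows that $\sup_A|f-f'|\le n^\epsilon\max_\D|f-f'|+Cn^\epsilon\zeta$ for $f,f'\in\F$. Choose $\zeta=\Delta^{1+O(\epsilon)}$ so that the last term is at most $\Delta$, and take $\epsilon$ small in terms of $\delta$. The second inequality of~\eqref{eq:query} holds because $\D\subseteq A$.
\end{proof}

In the plane, queries outside $A$ reduce the losses to logarithms.

\begin{lemma}[Query Sets in the Plane]\label{lem:plane}
If $d=2$ and $s\le1$, then $\MC^s$ has $(\Delta,\tO(\Delta^{-1/s}),\tO(1))$-query sets for all $\Delta\in(0,1]$.
\end{lemma}

\begin{proof}
Let $E_au(x)$ be the value of $u$ at $x$ truncated to $a$ binary digits, where $1=0.11\ldots$. Put $\delta_0=E_0$ and $\delta_a=E_a-E_{a-1}$. Since $|\delta_a\psi_{j,\lambda}|\le C\min\{1,2^{j-a}\}$ in one variable, each $f\in\MC^s$ has $|(\delta_a\otimes\delta_b)f|\le C(a+1)(b+1)2^{-s(a+b)}$. So the sparse-grid approximation $f_K=\sum_{a+b\le K}(\delta_a\otimes\delta_b)f$ is within $\zeta=CK^32^{-sK}$ of $f$. Take the least $K\ge2$ with $4(K+1)\zeta\le\Delta$.

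Encode a point by the first $K$ digits of $x_2$ in reverse order, followed by the first $K$ digits of $x_1$. Each term of $f_K$ depends only on one of the $K+1$ windows of $K$ consecutive digits. Form a layered graph whose edges are the possible contents of each window. Its vertices are the possible contents of the overlaps of consecutive windows, together with a source and a sink. Digit strings are then source--sink paths, and $f_K$ is a sum of edge weights.

For each vertex $v$ visited by a path from $A$, fix one such path $P_v$. For each edge $e=(u,v)$ used by a path from $A$, let $P_e$ follow $P_u$ to $u$, cross $e$, and then follow $P_v$. Let $\D$ contain one point for each of these $O(K2^K)$ paths. For every path $P$ from $A$,
\[
f_K(P)=\sum_{e\in P}f_K(P_e)-\sum_{v\text{ interior to }P}f_K(P_v).
\]
This gives the first inequality of~\eqref{eq:query} with $R=2K+1$.

For the second, call $\max f_K-f_K(P)\ge0$ the deficit of $P$. It is within $2\zeta$ of $\gap_f$. Exchanging the tails of two paths at a common vertex preserves their total deficit, so each new path has deficit at most that total. Each $P_e$ arises from three paths of $A$ by two exchanges. Hence $\max_\D\gap_f\le3\sup_A\gap_f+8\zeta$.
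\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noiseless}]
\emph{Upper bounds.} Suppose $\F$ has $(2^{-j},n_j,R_j)$-query sets for $j\in[J]$. By equicontinuity there is a finite set $A_1$ containing, for each $f\in\F$, a point with $\gap_f\le2^{-J}$. In phase $j$, record the values of $f$ on a query set for $A_j$. Call $f'\in\F$ \emph{plausible} if it differs from each of these values by less than $2^{-j}/R_j$. Let $A_{j+1}$ consist of the points that maximize some plausible function over $A_j$. After phase $J$, repeat any point of $A_{J+1}$. Stop whenever $T$ rounds have been used.

The true $f$ is plausible, so its best point in $A_1$ always survives. By~\eqref{eq:query}, each plausible function is within $3\cdot2^{-j}$ of $f$ on $A_j$. So $\gap_f\le7\cdot2^{-j}$ on $A_{j+1}$. By~\eqref{eq:query} again, and by boundedness when $j=1$, each query in phase $j$ costs $O(2^{-j})$. Thus
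\[
M_T(\F)\le C\Big(T2^{-J}+\sum_{j\le J}n_j2^{-j}\Big).
\]
Take $2^J\asymp T^{\min\{1,1/\nu\}}$. Lemma~\ref{lem:query} with arbitrarily small $\delta$ gives the upper bound in (a), and Lemma~\ref{lem:plane} gives (c).

\emph{Lower bounds.} We claim that a $(\Delta,m)$-hard family with $m\ge8T$ forces regret $T\Delta/2$. Let $\mathbb P_z$ be the law of the interaction under $f_z$, and let $N_z$ count the queries at which $f_z\ne f_0$. We may assume that the regret under $f_0$ is at most $T\Delta$. Then~\eqref{eq:hard} gives $\sum_z\E_0N_z\le2T$, so some $z$ has
\begin{equation}\label{eq:visits}
\E_0N_z\le2T/m.
\end{equation}
The two interactions agree until the first such query. So the total variation distance between $\mathbb P_0$ and $\mathbb P_z$ is at most $1/4$, and $\E_zN_z\le2T/m+T/4\le T/2$. Under $f_z$, every other query costs at least $\Delta$. This proves the claim.

Lemma~\ref{lem:bumps} now allows $\Delta=T^{-1/\nu-o(1)}$. It also gives $M_T(\F)\ge M_1(\F)>0$, which completes (a). Lemma~\ref{lem:girth} allows $\Delta=T^{-s}e^{c\sqrt{\log T}}$ for small $c$. Since $\MB^s_{\infty,1}\subseteq\MB^s_{\infty,q}$, part (b) follows.
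\end{proof}

\section{Noisy Case}\label{sec:noisy}

The only further ingredient is a standard kernel bandit bound, which we use for $p\le2$.

\begin{lemma}[Consequence of Theorem 1 of \citealp{li}]\label{lem:kernel}
Let $\kappa$ be a kernel with bounded diagonal on a finite set $A$, and let $f$ have bounded norm in its reproducing kernel Hilbert space. Put $\Gamma_T=1+\max\log\det(I+\mathbf K)$, where the maximum is over the Gram matrices of sequences of $T$ points in $A$. With sub-Gaussian noise, some algorithm has expected cumulative regret on $A$ at most $C\sqrt{T\Gamma_T}\log^C(2T|A|)$.
\end{lemma}

\begin{theorem}[Minimax Rates, Noisy Case]\label{thm:noisy}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item A wavelet class with exponent $\nu$ has $M_T(\F,\eta)=T^{\frac{\nu+1}{\nu+2}+o(1)}$. In particular, in every dimension,
\[
M_T(\MB^\sigma_{p,q},\eta)=T^{\frac{s+1}{2s+1}+o(1)}.
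\]
\item If $d\ge3$, then for every $s>0$ and all large $T$,
\[
M_T(\MB^s_{\infty,q},\eta)\ge T^{\frac{s+1}{2s+1}}\,e^{c\sqrt{\log T}}.
\]
\item If $p\le2$, or if $d=2$ and $s\le1$, then $M_T(\MB^\sigma_{p,q},\eta)=\tO\big(T^{\frac{s+1}{2s+1}}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds from query sets.} Run the algorithm of Section~\ref{sec:noiseless}, recording in phase $j$ the mean of $\lceil4\eta^2R_j^24^j\log T\rceil$ observations at each point. If no function is plausible, continue arbitrarily. Given the past, each mean errs by $2^{-j}/R_j$ or more with probability at most $2T^{-2}$, and at most $T$ means are begun. So with probability at least $1-2/T$ the true $f$ is always plausible, and the earlier analysis applies. Taking $R_j\ge1$, we get
\[
M_T(\F,\eta)\le C\Big(T2^{-J}+\log T\sum_{j\le J}n_jR_j^22^j\Big).
\]
Choose $2^J\asymp T^{1/(\nu+2)}$. Lemma~\ref{lem:query} gives the upper bound in (a). Lemma~\ref{lem:plane} and the inclusion $\MB^\sigma_{p,q}\subseteq\MC^s$ give the planar case of (c).

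\emph{The case $p\le2$.} Use the kernel
\[
\kappa(x,y)=\sum_j(1+|j|)^{d+1}4^{-s|j|}\sum_\lambda\psi_{j,\lambda}(x)\psi_{j,\lambda}(y).
\]
Since $\|\alpha_{j,\cdot}\|_2\le\|\alpha_{j,\cdot}\|_p$, each $f\in\MB^\sigma_{p,q}$ has squared norm at most $L^2\sum_j(1+|j|)^{-d-1}<\infty$. As in \citet{vakili}, bound the contribution of the levels $|j|\le J$ to $\Gamma_T$ using their rank, and that of the other levels by their trace. This gives $\Gamma_T\le C(2^J\log T+T4^{-sJ})J^{C}$. Choosing $2^J\asymp T^{1/(2s+1)}$ yields $\Gamma_T=\tO(T^{1/(2s+1)})$. The class is uniformly H\"older continuous, so a grid of size $T^{O(1)}$ contains a point with gap at most $1/T$. Apply Lemma~\ref{lem:kernel} on this grid.

\emph{Lower bounds.} Take Gaussian noise and a $(\Delta,m)$-hard family with $m\ge\max\{8,32T\Delta^2/\eta^2\}$. As before, we may assume that some $z$ satisfies~\eqref{eq:visits}. By the chain rule,
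\[
\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le\frac{(2\Delta)^2}{2\eta^2}\,\E_0N_z\le\frac18.
\]
Pinsker's inequality bounds the total variation distance by $1/4$, so the regret is again at least $T\Delta/2$. Lemma~\ref{lem:bumps} allows $\Delta=T^{-1/(\nu+2)-o(1)}$, which completes (a). Lemma~\ref{lem:girth} allows $\Delta=T^{-s/(2s+1)}e^{c\sqrt{\log T}}$ for small $c$, which gives (b).
\end{proof}

Combining the three parts compares a Besov ball with its H\"older envelope.

\begin{corollary}[Besov versus H\"older]
If $d\ge3$ and $p\le2$, then for all large $T$,
\[
e^{c\sqrt{\log T}}\le\frac{M_T(\MC^{\sigma-1/p},\eta)}{M_T(\MB^\sigma_{p,q},\eta)}\le T^{o(1)}.
\]
The upper bound holds for all $d$ and $p$.
\end{corollary}

\begin{remark}
Repeated evaluations on a sparse grid estimate any $f\in\MC^s$ uniformly within $\tO(T^{-s/(2s+1)})$, which also bounds the simple regret. So for $d\ge3$, the minimax cumulative regret over $\MC^s$ exceeds $T$ times the minimax simple regret by more than every power of $\log T$.
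\end{remark}

\section{Proof of Lemma~\ref{lem:sparse}}\label{sec:sparse}

Suppose such a family exists, indexed by a set $A_0$ of size $m\le n^2$. Notation in this section is local to it, constants depend only on $k,b,\epsilon$, and $n$ is large.

We introduce a norm in which a short vector correlates with few of the $\theta_x$. We then write many of the $\phi_x$ as small combinations of only $n^{1+o(1)}$ short vectors, which is a contradiction. The coordinate vectors are few enough but may be polynomially long, so the work lies in shortening them.

\subsection{A Norm and Regular Sets}

Define $\varrho\in(1,2)$ by $1/\varrho=1-\epsilon/6$. Let $(g_z)$ list the vectors $\phi_y$ and $n^{-b-1}e_i$, of which there are at most $n^3$. On $\R^n$ put
\[
\|v\|=\min\Big\{\|c\|_\varrho:v=\sum_zc_zg_z\Big\}.
\]
Then $\|\phi_x\|\le1$ and $\|e_i\|\le n^{b+1}$. If $v=\sum c_zg_z$ with $\|c\|_\varrho\le1$, then $\|c\|_1\le n^{\epsilon/2}$, and so $|\ip{\theta_x}v|\le|c_x|+n^{-\epsilon/2}$. Since also $\|c\|_2\le1$,
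\begin{equation}\label{eq:few}
\#\{x:|\ip{\theta_x}v|\ge t\}\le4/t^2\qquad\text{whenever }\|v\|\le1\text{ and }t\ge2n^{-\epsilon/2}.
\end{equation}

Write $\phi_x=\sum_{i=1}^ka_i(x)e_{\pi_i(x)}$ with $|a_i(x)|\le1$. The letters $S,S',U$ range over the $K=2^k-1$ nonempty subsets of $[k]$. For $A\subseteq A_0$, join $x,y\in A$ if $\pi_i(x)=\pi_i(y)$ for some $i\in S$. The connected components are the \emph{$S$-cells} of $A$. There are at most $n$ of them, and $L_S(A)$ denotes the largest size of one. The \emph{$S$-rank} of a map $w:A\to\R^n$ is the largest dimension spanned by its values on one $S$-cell. Neither quantity increases when $A$ shrinks.

Put $\gamma=\epsilon/(4K)$ and
\[
\Psi(A)=|A|\prod_SL_S(A)^{-\gamma}.
\]
Call a nonempty set $A$ \emph{regular} if it maximizes $\Psi$ among its nonempty subsets. In the next three lemmas $A$ is regular and $L_S=L_S(A)$. For every $A'\subseteq A$, regularity gives
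\begin{equation}\label{eq:reg}
L_U(A')\le L_U/N\quad\Longrightarrow\quad|A'|\le N^{-\gamma}|A|.
\end{equation}

Let $G_S$ be the $A\times A$ matrix with entry $1/L_S$ on pairs in a common $S$-cell and $0$ elsewhere. Its row and column sums are at most $1$. We write $1_F$ for multiplication by the indicator of $F$. Inequalities between matrices are entrywise, and matrices act on vector-valued maps by $(Pw)(x)=\sum_yP(x,y)w(y)$. Finally, put $\beta=1/(10K)$ and $N_0=\beta^{-2/\gamma}$.

\begin{lemma}[Small Sets Expand]\label{lem:expand}
Let $U=S\cup S'$ and $N\ge1$. There is $Z\subseteq A$ with $|Z|\le N^{-\gamma/2}|A|$ such that
\[
\|G_S1_{A\setminus Z}G_{S'}1_F\|_{2\to2}\le3N^{-\gamma/4}\qquad\text{whenever }|F|\le L_U/N^2.
\]
\end{lemma}

\begin{proof}
Put $\lambda=N^{-\gamma/2}$. Below, $E$ denotes a union of $S$-cells and $E'$ a union of $S'$-cells. Take a maximal family of pairs $(E_i,E_i')$ with the $E_i$ disjoint, the $E'_i$ disjoint, and
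\[
0<\lambda(|E_i|+|E_i'|)\le|E_i\cap E_i'|\le L_U/N.
\]
Each $U$-cell of $A'=\bigcup_i(E_i\cap E_i')$ lies in a single $E_i\cap E'_i$. So $|A'|\le\lambda^2|A|$ by~\eqref{eq:reg}, and $Z=\bigcup_i(E_i\cup E_i')$ has size at most $\lambda|A|$. If $|E'|\le L_U/N$, then maximality, applied to $E\setminus\bigcup E_i$ and $E'\setminus\bigcup E'_i$, gives
\[
|(E\cap E')\setminus Z|\le\lambda(|E|+|E'|).
\]
Let $g$ be constant on $S$-cells and $g'$ constant on $S'$-cells, both of $\ell^2$ norm at most $1$, with $g'$ supported on at most $L_U/N$ points. Integrating the last inequality over the level sets of $g^2$ and $g'^2$ gives $\sum_{A\setminus Z}\min\{g^2,g'^2\}\le2\lambda$. Also $\sum_A\max\{g^2,g'^2\}\le2$. By Cauchy--Schwarz,
\[
\sum_{A\setminus Z}|gg'|\le2\sqrt\lambda.
\]

Given $F$, let $F'$ be the union of the $S'$-cells containing more than $L_{S'}/N$ points of $F$. Then $|F'|\le N|F|\le L_U/N$, so the last display gives $\|G_S1_{A\setminus Z}G_{S'}1_{F\cap F'}\|_{2\to2}\le2\sqrt\lambda$. Working cell by cell, $\|G_{S'}1_{F\setminus F'}\|_{2\to2}\le N^{-1/2}\le\sqrt\lambda$. Add the two bounds.
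\end{proof}

Every finite family of vectors contains a \emph{barycentric basis}: a basis of its span in which all members have coefficients in $[-1,1]$. By Cramer's rule, a basis of maximal volume has this property.

\begin{lemma}[Averaging]\label{lem:average}
Let $w:A\to\R^n$ have $S$-rank at most $r$, where $r\ge1$, and let $A'\subseteq A$. There is a matrix $P$ with $|P|\le rN_0^2G_S1_{A'}$ such that $Pw=w$ at all but $2\beta|A|$ points of $A'$. For every $v$, the $S$-rank of $Pv$ is at most that of $w$.
\end{lemma}

\begin{proof}
Put $J=\lceil L_S/(rN_0^2)\rceil$, and consider the points of $A'$ in one $S$-cell. Pick a set $B_1$ of them whose $w$-values form a barycentric basis for all of them. Remove $B_1$ and repeat, obtaining $B_1,\dots,B_J$, some possibly empty.

For each such point $x\notin B_1\cup\dots\cup B_{J-1}$, expand $w(x)$ in each of the $J$ bases, and let row $x$ of $P$ be the average of these expansions. Set all other rows to zero. The entries have absolute value at most $1/J$. Each row defined by averaging is the same linear function of $w(x)$, which gives the rank bound.

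At most $r(J-1)\le L_S/N_0^2$ points of the cell are omitted. There are at most $N_0|A|/L_S$ cells larger than $L_S/N_0$, so these omit at most $|A|/N_0\le\beta|A|$ points. By~\eqref{eq:reg}, the smaller cells contain at most $N_0^{-\gamma}|A|\le\beta|A|$ points in total.
\end{proof}

\begin{lemma}[Two Averages Compress]\label{lem:compress}
Let $U=S\cup S'$ and $\log n\le R\le n$. There is $Z\subseteq A$ with $|Z|\le2\beta|A|$ such that the following holds. If $|H|\le R\,G_S1_{A\setminus Z}G_{S'}$ and $\max_x\|w(x)\|\le1$, then some map $v$ of $U$-rank at most $\exp(C\sqrt{\log R\,\log n})$ satisfies $\|H(w-v)(x)\|\le1/R$ at all but $\beta|A|$ points.
\end{lemma}

\begin{proof}
Choose $N_1=R^{O(1)}$ so that $R(3N_1^{-\gamma/4})^{\epsilon/3}\le R^{-3}$. Put $\tau=R^{-3}N_1^{-2}$ and $N_2=\exp\sqrt{\log R\,\log n}$. Let $Z$ be the union of the sets given by Lemma~\ref{lem:expand} for $N_1$ and $N_2$, and put $G=G_S1_{A\setminus Z}G_{S'}$. Both $G$ and $H$ are block diagonal with respect to the $U$-cells. Fix a $U$-cell $Y$. Let $V_Y$ be the span of the right singular vectors of its block of $H$ with singular value above $\tau$.

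\emph{The space $V_Y$ is small.} Put $\mu=3N_2^{-\gamma/4}\le1/2$. If $f\ge0$ and $\|f\|_1\le1$, splitting $f$ at height $N_2^2/L_U$ and using Lemma~\ref{lem:expand} gives
\[
\|G^\top Gf\|_2\le\|Gf\|_2\le\mu\|f\|_2+N_2L_U^{-1/2}.
\]
The vector $G^\top Gf$ is again nonnegative with $\ell^1$ norm at most $1$, so we may iterate. Take $t=\lceil\log n/\log(1/\mu)\rceil=O(\sqrt{\log n/\log R})$, so that $\mu^t\le L_U^{-1/2}$. Each column of $(G^\top G)^t$ then has $\ell^2$ norm at most $3N_2L_U^{-1/2}$. So the $Y$-block of $(H^\top H)^t$ has squared Frobenius norm at most $9N_2^2R^{4t}$, and
\[
\dim V_Y\le9N_2^2(R/\tau)^{4t}\le\exp(C\sqrt{\log R\,\log n}).
\]

\emph{It approximates in $\ell^\varrho$.} Let $f\in\R^Y$ have $\|f\|_\varrho=1$, and let $F=\{|f|^\varrho>N_1^2/L_U\}$. Then $|F|\le L_U/N_1^2$. Riesz--Thorin interpolation between $\|G1_F\|_{1\to1}\le1$ and Lemma~\ref{lem:expand} gives
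\[
\|H1_Ff\|_\varrho\le R(3N_1^{-\gamma/4})^{\epsilon/3}\le R^{-3}.
\]
Let $f'=f-1_Ff$, and let $\tilde f$ be its orthogonal projection onto $V_Y$. Then
\[
\|H(f'-\tilde f)\|_\varrho\le|Y|^{1/\varrho-1/2}\,\tau\|f'\|_2\le\tau|Y|^{1/\varrho}\|f'\|_\infty\le\tau N_1^2=R^{-3}.
\]
By scaling, every $f\in\R^Y$ has some $\tilde f\in V_Y$ with $\|H(f-\tilde f)\|_\varrho\le R^{-2}\|f\|_\varrho$.

\emph{Passing to vectors.} Write $w(x)=\sum_zc_z(x)g_z$ with $\sum_z|c_z(x)|^\varrho\le1$. Approximate each function $c_z$ by $\tilde c_z$ in this way on each $U$-cell, and put $v=\sum_z\tilde c_zg_z$. The values of $v$ on $Y$ span at most $\dim V_Y$ dimensions, and
\[
\sum_x\|H(w-v)(x)\|^\varrho\le\sum_z\|H(c_z-\tilde c_z)\|_\varrho^\varrho\le R^{-2\varrho}|A|.
\]
So at most $R^{-\varrho}|A|\le\beta|A|$ points have error above $1/R$.
\end{proof}

\subsection{Shortening the Decomposition}

Put $Q_j=\exp\big((\log n)^{1-3^{-j}}\big)$ for $0\le j\le k$. For large $n$, each $Q_j$ with $j\ge1$ exceeds any fixed power of $Q_{j-1}$, and $Q_k=n^{o(1)}$. Write $\|w\|_A=\max_{x\in A}\|w(x)\|$.

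We maintain a set $A\subseteq A_0$, a number $B$ and maps $w_S:A\to\R^n$ with
\begin{equation}\label{eq:invariant}
\phi_x=\sum_Sw_S(x),\qquad w_S\text{ has $S$-rank at most }Q_{|S|},\qquad\|w_S\|_A\le Q_{|S|}^2B.
\end{equation}
Initially $A=A_0$, $B=n^{b+1}$ and $w_{\{i\}}(x)=a_i(x)e_{\pi_i(x)}$, and all other $w_S$ are zero.

While $B\ge Q_1$, we perform a \emph{round} that restores~\eqref{eq:invariant} with $B/Q_1$ in place of $B$. There are $O((\log n)^{1/3})$ rounds. A round has one \emph{step} for each $S$, in order of nondecreasing size. During the round, the first two conditions of~\eqref{eq:invariant} persist. Sets already treated satisfy $\|w_S\|_A\le Q_{|S|}^2B/Q_1$, and the others satisfy $\|w_S\|_A\le Q_{|S|}^3B$.

\paragraph{The step for $S$.} Replace $A$ by a subset maximizing $\Psi$, which is regular. For each $S'$ incomparable with $S$, put $u=|S\cup S'|$, so that $|S|,|S'|\le u-1$. Let $P_{S'}$ be given by Lemma~\ref{lem:average} for $w_{S'}$ on all of $A$. Let $Z_{S'}$ be given by Lemma~\ref{lem:compress} with $R=Q_{u-1}^4$.

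Let $A'$ consist of the points that lie in no $Z_{S'}$ and satisfy $P_{S'}w_{S'}=w_{S'}$ for all these $S'$. Let $P$ be given by Lemma~\ref{lem:average} for $w_S$ and $A'$. Since $P=P1_{A'}$,
\[
PP_{S'}w_{S'}=Pw_{S'},\qquad|PP_{S'}|\le N_0^4Q_{u-1}^2\,G_S1_{A'}G_{S'}\le R\,G_S1_{A\setminus Z_{S'}}G_{S'}.
\]
Apply Lemma~\ref{lem:compress} to $H=PP_{S'}$ and $w_{S'}/(Q_{u-1}^3B)$. After rescaling, this gives a map $y_{S'}$ of the form $PP_{S'}v$. Its $(S\cup S')$-rank is at most $\exp(C\sqrt{\log Q_{u-1}\log n})$, and
\begin{equation}\label{eq:error}
\|(Pw_{S'}-y_{S'})(x)\|\le B/Q_{u-1}\le B/Q_1
\end{equation}
at all but $\beta|A|$ points. For $S'\supsetneq S$, put $y_{S'}=Pw_{S'}$.

Now, for every $S'\not\subseteq S$, add $y_{S'}$ to $w_S$ and subtract it from $w_{S\cup S'}$. This preserves the sum in~\eqref{eq:invariant}. It changes only the maps indexed by $S$ and its strict supersets, none of which was treated earlier in the round. Finally, shrink $A$ to the points of $A'$ at which $P$ reproduces the old $w_S$ and all the bounds~\eqref{eq:error} hold. This discards at most $5K\beta|A|=|A|/2$ points.

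\paragraph{Norms.} Let $j=|S|$. On the new $A$, in terms of the old maps,
\[
w_S^{\rm new}=P\phi-\sum_{S'\subsetneq S}Pw_{S'}-\sum_{S'\text{ incomparable with }S}(Pw_{S'}-y_{S'}).
\]
The rows of $P$ have $\ell^1$ norm at most $N_0^2Q_j$, and the strict subsets of $S$ have been treated. Since $B\ge Q_1$,
\[
\|w_S^{\rm new}\|_A\le N_0^2Q_j\big(1+KQ_{j-1}^2B/Q_1\big)+KB/Q_1\le Q_j^2B/Q_1.
\]
For $U\supsetneq S$ with $|U|=u$, we subtracted $Pw_U$ and at most $K$ other maps, each of norm at most $(N_0^2Q_{u-1}^4+1)B$. So a bound $W\ge B$ on $\|w_U\|_A$ becomes at worst $Q_{u-1}^CW$. This happens at most $K$ times before $U$ is treated. Hence $\|w_U\|_A\le Q_{u-1}^{CK}Q_u^2B\le Q_u^3B$ throughout the round.

\paragraph{Ranks.} The new $w_S$ is the restriction of a map $Pv$, so its $S$-rank has not increased. For $U\supsetneq S$, each $S$-cell lies in a $U$-cell, so subtracting $Pw_U$ does not increase the $U$-rank of $w_U$. The other subtractions add at most
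\[
K\exp\big(C\sqrt{\log Q_{u-1}\log n}\big)=K\exp\big(C(\log n)^{1-\frac32\cdot3^{-u}}\big).
\]
Ranks start at $1$ or less and grow only by these additions. Over all $O((\log n)^{1/3})$ steps, the $U$-rank of $w_U$ therefore stays below $Q_u$.

\paragraph{The contradiction.} Each step decreases $\Psi$ by a factor of at most $2$. So the final set satisfies
\[
|A|\ge\Psi(A)\ge n^{-o(1)}\Psi(A_0)\ge n^{-o(1)}m^{1-K\gamma}\ge n^{1+\epsilon/2-o(1)}.
\]
At the end $B<Q_1$, so $\|w_S\|_A\le Q_k^3$ for all $S$. For each $S$ and each $S$-cell, take a barycentric basis of the values of $w_S$ on that cell. This gives at most $KnQ_k$ vectors in total, each of norm at most $Q_k^3$.

For each $x\in A$, some $S$ has $\ip{\theta_x}{w_S(x)}\ge1/K$. So one of these vectors $v$ has $|\ip{\theta_x}v|\ge1/(KQ_k)$. By~\eqref{eq:few}, each $v$ serves at most $4K^2Q_k^8$ indices $x$. Hence $|A|\le4K^3Q_k^9\,n=n^{1+o(1)}$, a contradiction. \qed

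\section{Conclusion}\label{sec:conclusion}

For classes defined by the sizes of tensor wavelet coefficients, the cumulative regret exponent is found by counting the wavelets of each height. The lower-bound construction of \citet{singh} thus gives the right exponent far beyond isotropic spaces, and mixed smoothness removes the dimension from that exponent. Below the exponent, counting wavelets is not enough. From dimension three on, a mixed H\"older objective can make the informative points expensive, at a cost larger than any power of $\log T$. Besov smoothness with $p\le2$ prevents this.

We have not determined the exact size of the extra factor for H\"older classes, which lies between $e^{c\sqrt{\log T}}$ and $T^{o(1)}$. We also do not know whether it is polylogarithmic for $2<p<\infty$ and $d\ge3$, or for $p>2$ in the plane when $s>1$. Finally, our upper bounds are information-theoretic. Their constants depend on $d$, and we make no claim about computational efficiency.

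\end{document}
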